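# Second-order efficient sequential estimators of a local average of the drift in ergodic diffusion processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the integral of the drift of a scalar diffusion, with unit diffusion coefficient, over a window centred at its starting point. The risk is maximized over all locally bounded ergodic drifts, and the mean observation time may not exceed that of $n$ crossings of the window. For every symmetric monotone loss of polynomial growth, the minimax risk over all sequential plans equals, to second order as $n\to\infty$, that of a Gaussian error with variance $1/(n-1/3)$. It is attained by a log-ratio of two local times, stopped according to the harmonic mean of the local time. After a fixed number of round trips the same estimator is exactly minimax. For the absolute error loss, both results extend to the drift at a point under a weak Hölder condition imposed at the bandwidth of the window.

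*Key words:* Deficiency; Drift; Ergodic diffusion; Local time; Minimax; Sequential estimation

## 1 Introduction

Consider an ergodic diffusion
$$dX_t=S(X_t)\,dt+dB_t,\qquad X_0=x_0, \tag{1}$$
where $B$ is a standard Brownian motion. The path is observed continuously up to a stopping time chosen by the statistician. Given a bandwidth $h>0$, we want to estimate
$$\theta(S)=\int_{x_0-h}^{x_0+h}S(x)\,dx$$
and, through it, the value $S(x_0)$.

A general account of inference for model (1) is given by Kutoyants (2004). When the drift is linear in one parameter, stopping at a fixed level of observed information makes the maximum likelihood estimator exactly Gaussian (see Liptser and Shiryaev (1978)). Galtchouk and Pergamenshchikov (2001, 2005) carried this idea over to kernel estimators.

The closest results concern the weak Hölder condition, which bounds the difference between $S(x_0)$ and $\theta(S)/2h$. Under this condition Galtchouk and Pergamenshchikov (2006) obtained the constant $\mathbb E|\xi|$, $\xi\sim\mathcal N(0,1)$, for the normalized absolute error risk of a sequential estimator with indicator kernel. Brua (2008) studied the same procedure on neighborhoods of fixed diameter, and Galtchouk and Pergamenshchikov (2015) treated discrete data. These results are of first order. They let the weak Hölder constant tend to zero and require uniform ergodic properties. For general recurrent diffusions, rates of convergence were obtained by Loukianova and Loukianov (2008).

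The procedure studied by Brua (2008) stops when the time spent in the window reaches a given level. We ask which stopping rule is the best one for a given mean observation time, when nothing but ergodicity is known about the drift. Different rules share the same first-order risk, so the answer lies in the second-order term.

We measure time in mean crossing times of the window. With a budget of $n$ crossings the first-order variance bound is $1/n$. We prove that the second-order bound is $1/(n-1/3)$. In the terminology of Hodges and Lehmann (1970), the smallest possible deficiency is one third of a crossing, and it does not depend on the loss. An optimal rule follows the harmonic mean of the local time over the window, whereas the occupation time corresponds to its arithmetic mean. We also find the exact minimax risk after any fixed number of round trips. Both results yield sharp bounds for $S(x_0)$ in which the bias need not be negligible.

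Second-order sequential theory is well developed for finitely many parameters; see Woodroofe (1977, 1985) and Okamoto, Amari and Takeuchi (1991). Stopping on the observed information is studied by Grambsch (1983). For diffusions, Dalalyan and Kutoyants (2004) obtained second-order minimax results for the invariant density at a fixed horizon. We know of no second-order or exact minimax result for the present problem. Our proofs rest on the fact that every ergodic drift belongs to a family whose likelihood is that of Fisher's problem of the Nile (Fisher (1973), Kagan and Malinovsky (2013)). Conditioning on the ancillary statistic of that problem is Fisher's idea.

Section 2 defines the drift classes, the plans and the risk. Section 3 contains the procedure and the results, which are proved in section 4.

## 2 Statement of the problem

Put $a=x_0-h$ and $b=x_0+h$. Let $\Sigma$ be the set of locally bounded Borel functions $S$ such that $x\mapsto\exp(2\int_0^xS)$ is integrable. For $S\in\Sigma$, equation (1) has a unique weak solution. It is positive recurrent, with ergodic density $q_S(x)\propto\exp(2\int_0^xS)$. In particular
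$$\theta(S)=\frac12\ln\frac{q_S(b)}{q_S(a)}.$$

For $x<y$, the mean passage times from $x$ to $y$ and from $y$ to $x$ are respectively
$$2\int_x^y\!\!\int_{-\infty}^z\frac{q_S(z')}{q_S(z)}\,dz'dz,\qquad 2\int_x^y\!\!\int_z^{\infty}\frac{q_S(z')}{q_S(z)}\,dz'dz. \tag{2}$$
Thus the mean time of a crossing of the window, averaged over the two directions, is
$$v_S=\int_a^b\frac{dx}{q_S(x)}.$$

Let $(\mathcal F_t)$ be the filtration generated by $X$ and an independent randomizing variable. A *plan* $(\tau,\tilde\theta)$ consists of a stopping time and an $\mathcal F_\tau$-measurable estimator. For real $n>0$, let $\mathcal D_n$ be the set of plans such that
$$\mathbb E_S\tau\le n\,v_S\quad\text{for all }S\in\Sigma. \tag{3}$$

A *loss* is an even function $\ell\ge0$ of at most polynomial growth, nondecreasing on $[0,\infty)$ and nonconstant on $(0,\infty)$. The risk of a plan is
$$\mathcal R_n(\tau,\tilde\theta)=\sup_{S\in\Sigma}\mathbb E_S\,\ell\big(\sqrt n\,(\tilde\theta-\theta(S))\big).$$
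We compare it with the Gaussian risk
$$g(y)=\mathbb E\,\ell(\xi/\sqrt y)=\ell(0+)+\int_{(0,\infty)}\mathbb P(|\xi|>z\sqrt y)\,d\ell(z),\qquad y>0.$$
The function $g$ is smooth, and the last expression shows that $g'<0<g''$.

For the pointwise problem, given $\delta\ge0$ and $\beta>0$, we use the class
$$\mathcal W=\Big\{S\in\Sigma\text{ continuous}:\ \Big|\int_{-1}^1\big(S(x_0+zh)-S(x_0)\big)dz\Big|\le\delta h^\beta\Big\}.$$
The inequality reads $|\theta(S)-2hS(x_0)|\le\Delta$, where $\Delta=\delta h^{\beta+1}$.

**Remark 2.1** Replacing $X_t$ by $(X_{h^2t}-x_0)/h$ shows that $\inf_{\mathcal D_n}\mathcal R_n$ does not depend on $h$. Hence $h$ may vary with $n$. For small $h$ and a mean duration $T=nv_S$, one has $2h\sqrt n\approx\sqrt{2q_S(x_0)Th}$. When $h=T^{-1/(2\beta+1)}$, this is the normalization of Brua (2008).

**Remark 2.2** Brua (2008) imposes the weak Hölder condition at all bandwidths, restricts the slope of the drift and bounds the observation time surely. Here the condition is imposed at one bandwidth and the time is bounded in mean. Our upper bounds hold on every subclass of $\Sigma$ or $\mathcal W$. Our minimax lower bounds are not claimed for the neighborhoods of that paper.

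## 3 Main results

We begin with the lower bound over all plans.

**Theorem 3.1** *For every loss,*
$$\liminf_{n\to\infty}\ n\Big(\inf_{\mathcal D_n}\mathcal R_n(\tau,\tilde\theta)-g\Big(1-\frac1{3n}\Big)\Big)\ge0.$$

To construct an efficient plan, let $\Lambda_t(x)$ be the local time of $X$, that is, the continuous density of its occupation measure. Set $\sigma_0=0$. Let $\sigma_m$ be the first time at which the process, after $\sigma_{m-1}$, has visited $b$, then $a$, and then $x_0$. We call this the end of the $m$-th *round trip*. For $H>0$ define
$$\theta_m^*=\frac12\ln\frac{\Lambda_{\sigma_m}(b)}{\Lambda_{\sigma_m}(a)},\qquad I_m=\Big(\int_a^b\frac{dx}{\Lambda_{\sigma_m}(x)}\Big)^{-1},\qquad N=\min\{m\ge1:I_m\ge H\}. \tag{4}$$
The sequential procedure is $(\sigma_N,\theta_N^*)$.

Its properties are conveniently stated in the natural scale. Put
$$u_S(x)=\frac1{v_S}\int_{-\infty}^x\frac{\mathbb I_{[a,b]}(y)}{q_S(y)}\,dy,$$
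and define $R_m$ on $[0,1]$ by
$$R_m(u_S(x))=u_S'(x)\Lambda_{\sigma_m}(x),\qquad a\le x\le b.$$
Derivatives at $a$ and $b$ are taken from inside the window. Then
$$\theta_m^*-\theta(S)=\frac12\ln\frac{R_m(1)}{R_m(0)},\qquad I_m=\Big(\int_0^1\frac{du}{R_m(u)}\Big)^{-1}. \tag{5}$$

**Lemma 3.2** *For every $S\in\Sigma$ one has $\mathbb E_S\sigma_1=2v_S$. The processes $R_m-R_{m-1}$, $m\ge1$, are independent copies of*
$$|W(u)|^2+|\widetilde W(1-u)|^2,\qquad 0\le u\le1,$$
*where $W$ and $\widetilde W$ are independent planar Brownian motions started at $0$.*

So the joint law of $N$ and $\theta_N^*-\theta(S)$ depends neither on $S$ nor on $h$.

**Lemma 3.3** *For every $n>2$ there is a level $H=H_n$, depending only on $n$, such that $2\mathbb EN=n$. For this level, $\mathbb E_S\sigma_N=nv_S$ for all $S\in\Sigma$.*

For $\kappa>0$, let $p_\kappa$ be the probability density on $\mathbb R$ proportional to $e^{-\kappa\cosh z}$.

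**Lemma 3.4** *Let $\nu$ be $N$ or a fixed positive integer. Given $\kappa=\sqrt{R_\nu(0)R_\nu(1)}$, the error $\theta_\nu^*-\theta(S)$ has density $p_\kappa$.*

The procedure attains the bound of theorem 3.1.

**Theorem 3.5** *With $H=H_n$, the plan $(\sigma_N,\theta_N^*)$ belongs to $\mathcal D_n$, is unbiased and has constant risk on $\Sigma$. For every loss, as $n\to\infty$,*
$$\mathcal R_n(\sigma_N,\theta_N^*)=g\Big(1-\frac1{3n}\Big)+o\Big(\frac1n\Big).$$
*In particular, for the absolute error loss,*
$$\inf_{\mathcal D_n}\mathcal R_n=\mathbb E|\xi|\Big(1+\frac1{6n}+o\Big(\frac1n\Big)\Big).$$

For a fixed number of round trips no limit is needed. Let $Z_m$ be half the logarithm of the ratio of two independent $\chi^2_{2m}$ variables, so that $Z_m$ has Fisher's $z$ distribution.

**Theorem 3.6** *Let $m\ge1$. For every $S\in\Sigma$, the error $\theta_m^*-\theta(S)$ has the law of $Z_m$. For every loss,*
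$$\inf_{\tilde\theta}\sup_{S\in\Sigma}\mathbb E_S\,\ell(\tilde\theta-\theta(S))=\mathbb E\,\ell(Z_m),$$
*where the infimum is over all $\mathcal F_{\sigma_m}$-measurable estimators. Moreover*
$$\mathbb E|Z_m|=\sum_{k\ge m}\binom{2k}{k}\frac{4^{-k}}{2k}.$$

With $n=2m$, Stirling's formula gives $\sqrt n\,\mathbb E|Z_m|=\mathbb E|\xi|\,(1+\frac5{12n}+O(n^{-2}))$. Fixing the number of trips in advance is therefore efficient at first order but not at second order.

**Corollary 3.7** *(i) For every $m\ge1$, the infimum over $\mathcal F_{\sigma_m}$-measurable estimators satisfies*
$$\inf_{\tilde S}\sup_{S\in\mathcal W}2h\,\mathbb E_S|\tilde S-S(x_0)|=\mathbb E|Z_m+\delta h^{\beta+1}|,$$
*and it is attained by $\theta_m^*/2h$.*

*(ii) Let $n\to\infty$, with $\delta$ and $h$ chosen so that $\sqrt n\,\delta h^{\beta+1}=\mu$ for a fixed $\mu\ge0$. The infimum over plans satisfying $\mathbb E_S\tau\le nv_S$ on $\mathcal W$ is*
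$$\inf_{(\tau,\tilde S)}\sup_{S\in\mathcal W}2h\sqrt n\,\mathbb E_S|\tilde S-S(x_0)|=\mathbb E\Big|\mu+\frac{\xi}{\sqrt{1-1/(3n)}}\Big|+o\Big(\frac1n\Big).$$
*The plan $(\sigma_N,\theta_N^*/2h)$ with $H=H_n$ attains this expansion.*

**Remark 3.8** No such result holds for kernels that vanish at the edge of the window. Let $K$ be continuous on $[a,b]$ and positive on $(a,b)$, with $K(b)=0$. For the estimation of $\int KS$, the analogue of (3) is $\mathbb E_S\tau\le n\int K^2/q_S$. Every plan satisfying this on $\Sigma$ has infinite maximal absolute error risk.

To see this, take $[x_1,x_2]\subset(x_0,b)$ on which $nK^2\le1/2$, and a drift with $\int_{-\infty}^{x_0}q_S\ge1/2$. Lower $q_S$ inside $[x_1,x_2]$ and renormalize, so that $A=\int_{x_1}^{x_2}1/q_S$ becomes large. By (2), the mean time to reach $x_2$ is at least $A$, while $\mathbb E_S\tau\le A/2+O(1)$. So with positive probability the plan stops before reaching $x_2$. Changing $S$ on $(x_2,b]$ does not affect the observations on this event, but makes $\int KS$ arbitrarily large.

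## 4 Proofs

### 4.1 Auxiliary results

Set $\gamma(S)=\sqrt{u_S'(a)u_S'(b)}$. Writing $\gamma=\gamma(S)$ and $\theta=\theta(S)$, we have
$$u_S'(a)=\gamma e^{\theta},\qquad u_S'(b)=\gamma e^{-\theta},\qquad \ln\gamma=-\theta-\ln\int_a^b e^{-2\int_a^xS}\,dx. \tag{6}$$
For $r\in\mathbb R$ define a transform of Doob's type by
$$M_rS=S+\psi_r'/\psi_r,\qquad \psi_r=1+(e^r-1)u_S.$$
Then $q_{M_rS}\propto\psi_r^2q_S$, so that $M_rS\in\Sigma$ and $u_{M_rS}=e^ru_S/\psi_r$. It follows that
$$M_rM_{r'}=M_{r+r'},\qquad\theta(M_rS)=\theta(S)+r,\qquad\gamma(M_rS)=\gamma(S).$$
Each orbit $\{M_rS:r\in\mathbb R\}$ is thus parametrized by $\theta$, and $\gamma$ is constant on it. We call a stopping time $\tau$ *closed* if, almost surely, it is finite and $X_\tau=x_0$.

**Lemma 4.1** *Let $\tau$ be closed for every drift of an orbit, and put*
$$Q_\tau(\theta)=\frac\gamma2\big(e^\theta\Lambda_\tau(a)+e^{-\theta}\Lambda_\tau(b)\big).$$

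*(i) Along the orbit, the likelihood on $\mathcal F_\tau$ is proportional to $e^{-Q_\tau(\theta)}$.*

*(ii) If $\mathbb E_S\tau<\infty$ and $w$ is bounded and vanishes outside $[a,b]$, then*
$$\mathbb E_SQ_\tau(\theta(S))=\frac{\mathbb E_S\tau}{v_S},\qquad \mathbb E_S\int_0^\tau w^2(X_t)\,dt=\frac{\mathbb E_S\tau}{v_S}\int_a^b\frac{w^2}{u_S'}.$$

*Proof.* Since $\frac12u_S''+Su_S'=0$ almost everywhere in the window, the Itô–Tanaka formula gives, under $\mathbb P_S$,
$$du_S(X_t)=u_S'(X_t)\,dB_t+\tfrac12u_S'(a)\,d\Lambda_t(a)-\tfrac12u_S'(b)\,d\Lambda_t(b).$$
Apply Itô's formula to $\ln\psi_r(X_t)$ and use $X_\tau=X_0$. This yields
$$\int_0^\tau\frac{\psi_r'}{\psi_r}(X_t)\,dB_t-\frac12\int_0^\tau\Big(\frac{\psi_r'}{\psi_r}\Big)^2(X_t)\,dt=-\frac{e^r-1}2u_S'(a)\Lambda_\tau(a)-\frac{e^{-r}-1}2u_S'(b)\Lambda_\tau(b).$$
By Girsanov's theorem the left side is the log-likelihood ratio of $M_rS$ to $S$. By (6) the right side is $Q_\tau(\theta)-Q_\tau(\theta+r)$. This proves (i).

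For (ii) we may assume $\mathbb E_S\tau>0$. Apply the rule $\tau$ repeatedly, with fresh randomization. This cuts the path into independent, identically distributed pieces. The law of large numbers and the ergodic theorem $\Lambda_t(x)/t\to q_S(x)$ give $\mathbb E_S\Lambda_\tau(x)=q_S(x)\mathbb E_S\tau$. Both identities follow, because $q_S=1/(v_Su_S')$ on $[a,b]$. $\square$

Next define
$$\rho_n(\kappa)=\int\ell(\sqrt n z)\,p_\kappa(z)\,dz,\qquad c(\kappa)=\int\kappa\cosh z\;p_\kappa(z)\,dz.$$
The function $\rho_n$ is continuous. It is nonincreasing, since $p_{\kappa'}/p_\kappa$ decreases in $|z|$ when $\kappa'>\kappa$. In terms of modified Bessel functions, $c(\kappa)=\kappa K_1(\kappa)/K_0(\kappa)$. Hence
$$c(\kappa)\ge\kappa,\qquad c(0+)=0,\qquad c(\kappa)=\kappa+\tfrac12+O(1/\kappa)\quad(\kappa\to\infty). \tag{7}$$
We combine risk and cost in the function
$$\Phi_n(\kappa)=\rho_n(\kappa)-g'(1)\Big(\frac{c(\kappa)}n-1\Big).$$
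Finally put $A_n=g(1)-\frac{g'(1)}{3n}-\frac{g''(1)}{6n}$, so that
$$g\Big(1-\frac1{3n}\Big)=A_n+\frac{g''(1)}{6n}+O(n^{-2}). \tag{8}$$

**Lemma 4.2** *(i) Uniformly in $y\in[1/2,2]$,*
$$\Phi_n(ny)=A_n+\tfrac12g''(1)(y-1)^2+O\big(|y-1|^3+n^{-3/2}\big).$$

*(ii) For every $\eta\in(0,1)$ there are $d,C>0$ such that, for all large $n$ and all $y>0$,*
$$\Phi_n(ny)\ge A_n+\frac{1-\eta}2\,g''(1)\min(\ln^2y,d^2)-Cn^{-3/2}.$$

*Proof.* Let $\varphi$ be the standard normal density. Expanding $\cosh$ gives, for $\kappa\ge1$,
$$\kappa^{-1/2}p_\kappa(z/\sqrt\kappa)=\varphi(z)\Big(1-\frac{z^4-3}{24\kappa}\Big)+O\big(\kappa^{-2}e^{-z^2/4}\big).$$
Differentiating the density of $\xi/\sqrt y$ twice in $y$ gives
$$\mathbb E\big[\ell(\xi/\sqrt y)(\xi^4-3)\big]=4y^2g''(y)-4yg'(y).$$
Put $G(y)=g(y)-g(1)-g'(1)(y-1)$. Together with (7), these formulas show that, uniformly on compact subsets of $(0,\infty)$,
$$\Phi_n(ny)=g(1)+G(y)+\frac{g'(y)-yg''(y)-3g'(1)}{6n}+O(n^{-2}). \tag{9}$$
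Assertion (i) follows from Taylor's formula and the inequality $|y-1|/n\le|y-1|^3+n^{-3/2}$.

By (i), we can choose $d$ so small that (ii) holds for $|\ln y|\le d$ and that
$$G(e^{\pm d})>G_0:=\frac{1-\eta}2g''(1)d^2.$$
The function $G$ is convex, with minimum $0$ at $1$. So, for any fixed $y_0<e^{-d}$, formula (9) gives (ii) when $d\le|\ln y|\le\ln(1/y_0)$. For $y\le y_0$,
$$\Phi_n(ny)\ge\rho_n(ny_0)+g'(1)\longrightarrow g(1)+G(y_0)+g'(1)y_0.$$
For $y\ge1/y_0$, (7) gives $\Phi_n(ny)\ge|g'(1)|(1/y_0-1)$. Both bounds exceed $g(1)+G_0$ when $y_0$ is small enough. $\square$

### 4.2 Proof of theorem 3.1

By remark 2.1 we may keep $h$ fixed. Fix $\eta\in(0,1)$ and take $d$ from lemma 4.2. The prior constructed below depends neither on $n$ nor on the plan $(\tau,\tilde\theta)\in\mathcal D_n$.

*Step 1: closing the stopping time.* Let $S^0(x)=(a-x)_+^3-(x-b)_+^3$. Let $\mathcal E$ be the space of functions $f\in C^1[a,b]$ with zero integral, extended by zero outside $[a,b]$. For $f\in\mathcal E$ with $\|f\|_\infty\le1$ and $\theta\in\mathbb R$, put
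$$S_{\theta,f}=M_\theta(S^0+f),\qquad\gamma_f=\gamma(S^0+f).$$
Then $\theta(S_{\theta,f})=\theta$ and $\gamma(S_{\theta,f})=\gamma_f$. The numbers $\gamma_f$ lie in a compact subset of $(0,\infty)$. In this step $C$ denotes constants depending only on $h$.

Under $S^0+f$, the mean time to reach $x_0$ is at most $C$, whatever the starting point. Indeed, the relevant inner integrals in (2) are $O(|z|^{-3})$ at infinity.

The transform $M_\theta$ multiplies the integrands in (2) by $\psi_\theta^2(z')/\psi_\theta^2(z)$, where $z$ lies between $x_0$ and $z'$. For $\theta\ge0$ this factor is at most $e^{2\theta}$. For $\theta<0$ it is at most $1$ to the right of $x_0$, and at most $(1-u_{S^0+f}(x_0))^{-2}\le C$ to the left. Moreover
$$v_{S_{\theta,f}}=e^{-\theta}\,v_{S^0+f}\int\psi_\theta^2\,q_{S^0+f}\ge e^{-\theta}/C,$$
since $\psi_\theta=1$ on $(-\infty,a]$.

Let $\tau'=\inf\{t\ge\tau:X_t=x_0\}$. This time is closed, and the strong Markov property gives
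$$\mathbb E_S\tau'/v_S\le n+C(e^\theta+e^{3\theta}),\qquad S=S_{\theta,f}. \tag{10}$$

*Step 2: the prior on $\theta$.* Let $f$ be random, with a law to be chosen in step 3. Given $f$, let $\theta$ have density $p_{\varepsilon\gamma_f}(\theta-\theta_0)$. We make three choices in turn, each uniformly over $\|f\|_\infty\le1$:

- $\varepsilon>0$ is so small that $c(\varepsilon\gamma_f)\le\eta$;
- $\theta_0$ is so negative that the prior mean of $C(e^\theta+e^{3\theta})$ is at most $\eta$;
- $J$ is a compact interval of prior probability at least $1-\eta$.

Write $\mathbb E$ for the joint expectation, and set
$$\Lambda_a=\Lambda_{\tau'}(a)+\varepsilon e^{-\theta_0},\qquad\Lambda_b=\Lambda_{\tau'}(b)+\varepsilon e^{\theta_0},\qquad\kappa=\gamma_f\sqrt{\Lambda_a\Lambda_b}.$$
By lemma 4.1(i), the density of $\theta$ given $f$ and $\mathcal F_{\tau'}$ is
$$p_\kappa\Big(\theta-\frac12\ln\frac{\Lambda_b}{\Lambda_a}\Big). \tag{11}$$
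This density is symmetric and unimodal. By Anderson's lemma (Ibragimov and Has'minskii (1981), chapter II, section 10), its centre minimizes the posterior loss. Hence $\mathcal R_n(\tau,\tilde\theta)\ge\mathbb E\rho_n(\kappa)$.

By (11), lemma 4.1(ii) and (10),
$$\mathbb Ec(\kappa)=\mathbb E\,\frac{\gamma_f}2\big(e^\theta\Lambda_a+e^{-\theta}\Lambda_b\big)=\mathbb E\frac{\tau'}{v_{S_{\theta,f}}}+\mathbb Ec(\varepsilon\gamma_f)\le n+2\eta.$$
Lemma 4.2(ii) now gives
$$\mathcal R_n(\tau,\tilde\theta)\ge A_n+\frac{1-\eta}2g''(1)\,\mathbb E\min\big(\ln^2(\kappa/n),d^2\big)-\frac{2\eta|g'(1)|}n-O(n^{-3/2}). \tag{12}$$
Keeping $\kappa$ close to $n$ amounts to estimating $\gamma_f$. We now bound the accuracy with which this can be done.

*Step 3: the prior on $f$.* By (6), the derivative of $\ln\gamma$ at $S$ in a direction $w$ is
$$D_S(w)=\int_a^b(1-2u_S)\,w.$$
Put also $F_S(w)=\int_a^bw^2/u_S'$. For $w_S=(1-2u_S)u_S'$, which has zero integral,
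$$D_S(w_S)=F_S(w_S)=\int_0^1(1-2u)^2du=\frac13. \tag{13}$$

On restrictions to the window, $(r,S)\mapsto M_rS$ is a continuously differentiable map from $\mathbb R\times C^1[a,b]$ to $C^1[a,b]$. For $\vartheta\in J$, put $S=S_{\vartheta,0}$ and
$$f^\vartheta=\frac d{dz}M_{-\vartheta}(S+zw_S)\Big|_{z=0}.$$
Since $\theta(M_{-\vartheta}(S+zw_S))=0$ for all $z$, we have $f^\vartheta\in\mathcal E$. By the chain rule, the derivative of $z\mapsto S_{\vartheta,zf^\vartheta}$ at $0$ is $w_S$.

By (13), continuity and the compactness of $J$, there are $f_1,\dots,f_k\in\mathcal E$, a measurable map $j:J\to\{1,\dots,k\}$ and $r_0>0$ with the following property. If $\theta\in J$, $\zeta\in[-r_0,r_0]^k$, $f=\sum\zeta_if_i$, $S=S_{\theta,f}$ and $w=\partial S/\partial\zeta_{j(\theta)}$, then
$$D_S(w)\ge\frac{1-\eta}3,\qquad F_S(w)\le\frac{1+\eta}3. \tag{14}$$
Decrease $r_0$ so that $\|f\|_\infty\le1$ and $\ln\gamma_f$ stays in a closed interval of length $d$. Take the $\zeta_i$ independent, with density $r_0^{-1}\cos^2(\pi z/2r_0)$ on $[-r_0,r_0]$.

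Let $\Gamma$ be the projection of the statistic $\ln n-\frac12\ln(\Lambda_a\Lambda_b)$ onto that interval. Then
$$\min\big(\ln^2(\kappa/n),d^2\big)\ge(\Gamma-\ln\gamma_f)^2. \tag{15}$$

*Step 4: the information inequality.* We use the van Trees inequality (Gill and Levit (1995)). Let a parameter $z$ have a $C^1$ prior density on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Suppose the likelihood is $C^1$ in $z$, with centred score and Fisher information $\mathcal I(z)$. Then, for every $C^1$ function $\Psi$ and every statistic $\Gamma$,
$$\mathbb E(\Gamma-\Psi(z))^2\ge\frac{(\mathbb E\Psi'(z))^2}{\mathbb E\mathcal I(z)+\mathcal I_0}.$$

Apply it to $z=\zeta_{j(\theta)}$ and $\Psi=\ln\gamma_f$, conditionally on $\theta\in J$ and on the other coordinates of $\zeta$. The conditional prior is the $\cos^2$ density multiplied by a positive function that is $C^1$ on the compact set $J\times[-r_0,r_0]^k$. Hence $\mathcal I_0\le C_\eta$.

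Since $\tau'$ is closed, the Itô–Tanaka formula shows that the log-likelihood ratio of $S=S_{\theta,f}$ to $S^0$ is
$$\frac12\Big(S(b-)\Lambda_{\tau'}(b)-S(a+)\Lambda_{\tau'}(a)-\int_a^b(S'+S^2)\Lambda_{\tau'}\Big).$$
It is $C^1$ in $z$ for each path. The score is the centred stochastic integral $\int_0^{\tau'}w(X_t)\,dB_t$. By lemma 4.1(ii), (10) and (14),
$$\mathcal I(z)\le(n+C_\eta)\frac{1+\eta}3,\qquad\Psi'(z)=D_S(w)\ge\frac{1-\eta}3.$$
Integrating the conditional inequality over $\{\theta\in J\}$ gives, uniformly over plans,
$$\mathbb E(\Gamma-\ln\gamma_f)^2\ge\frac{(1-\eta)^3}{1+\eta}\cdot\frac{1+o(1)}{3n}.$$
Insert this bound and (15) into (12), and use (8). Letting $n\to\infty$ and then $\eta\to0$ proves the theorem. $\square$

### 4.3 Proofs of lemmas 3.2, 3.3 and 3.4

*Proof of lemma 3.2.* The round trips are independent and identically distributed. Each consists of three independent passages: from $x_0$ to $b$, from $b$ to $a$, and from $a$ to $x_0$. Placing the third before the first produces a passage from $a$ to $b$, independent of the second. This changes neither the total duration nor the local times. Thus $\mathbb E_S\sigma_1=2v_S$ by (2).

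Let $s$ be the scale function that equals $u_S$ on $[a,b]$. Then $s(X)$ is a time-changed Brownian motion, and its local time at $s(x)$ is $s'(x)\Lambda_t(x)$.

The first Ray–Knight theorem (Revuz and Yor (1999), theorem XI.2.2) concerns a Brownian motion started at $0$ and stopped on reaching $1$. It states that the local times at the levels $1-u$, $0\le u\le1$, have the law of $(|W(u)|^2)_{0\le u\le1}$. So the upward passage contributes $|\widetilde W(1-u)|^2$ to $R_1(u)$, and the downward passage contributes $|W(u)|^2$. $\square$

Put $Y_m=R_m-2m$, and let $\|\cdot\|$ be the uniform norm on $[0,1]$. The process $Y_m$ is the sum of a martingale in $u$ and a martingale in $1-u$, each ending in a centred $\chi^2_{2m}$ variable. Also $\|Y_m\|$ is a submartingale in $m$. Applying Doob's inequality in $m$ and then in $u$ gives
$$\mathbb E\max_{i\le m}\|Y_i\|^p\le C_p\,m^{p/2},\qquad p\ge2. \tag{16}$$
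By (5), $|I_m-2m|\le\|Y_m\|$. Hence
$$\mathbb P(N>m)\le\mathbb P(\|Y_m\|>m)\le C_p\,m^{-p/2},\qquad m\ge H. \tag{17}$$

*Proof of lemma 3.3.* We first show that $I_m$ has no atom. Write one scalar coordinate of one of the processes $W$ as $u\xi+\beta_0(u)$, where $\beta_0$ is a Brownian bridge independent of $\xi$. Then
$$R_m(u)=(u\xi+\beta_0(u))^2+P(u),$$
where $P$ is independent of $\xi$, continuous and almost surely positive on $[0,1]$. Given $\beta_0$ and $P$, the integral $\int_0^1du/R_m$ is a positive real analytic function of $\xi$ that tends to $0$ at infinity. Its level sets are therefore discrete.

Since $I_m$ increases with $m$, we have $\mathbb EN=1+\sum_{m\ge1}\mathbb P(I_m<H)$. By (17) and the absence of atoms, this is a finite continuous function of $H$. It tends to $1$ as $H\to0$ and to infinity as $H\to\infty$. So $H_n$ exists, and Wald's identity gives $\mathbb E_S\sigma_N=2v_S\mathbb EN=nv_S$. $\square$

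*Proof of lemma 3.4.* Put $Z=\theta_\nu^*-\theta(S)$. By lemma 3.2 and (5), the law $\lambda$ of $(\kappa,Z)$ under $\mathbb P_S$ does not depend on $S$. Since $\gamma$ is constant on orbits, $(\kappa,Z-r)$ has law $\lambda$ under $\mathbb P_{M_rS}$. By lemma 4.1(i), on $\mathcal F_{\sigma_\nu}$,
$$\frac{d\mathbb P_{M_rS}}{d\mathbb P_S}=\exp\big(\kappa\cosh Z-\kappa\cosh(Z-r)\big).$$
Consequently the measure $e^{\kappa\cosh z}\lambda(d\kappa,dz)$ is invariant under translations of $z$. It is locally finite, so it is the product of a measure in $\kappa$ and Lebesgue measure in $z$. This is the assertion. $\square$

### 4.4 Proof of theorem 3.5

Let $Z=\theta_N^*-\theta(S)$ and $\kappa=\sqrt{R_N(0)R_N(1)}$. By lemmas 3.2 and 3.3, the plan belongs to $\mathcal D_n$ and has constant risk. Also $H=H_n\to\infty$.

By (16), (17) and the Cauchy–Schwarz inequality, every moment of $N$ and of $\|Y_N\|$ is bounded by a polynomial in $H$. The same holds for $Z$, because
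$$R_1(i)\le R_N(i)\le2N+\|Y_N\|,\qquad i=0,1,$$
and $R_1(i)$ is a $\chi_2^2$ variable. By lemma 3.4, $Z$ is symmetric, so the estimator is unbiased.

Lemma 3.4 and Wald's identity give
$$\mathbb Ec(\kappa)=\mathbb E(\kappa\cosh Z)=\tfrac12\mathbb E\big(R_N(0)+R_N(1)\big)=n.$$
Therefore
$$\mathcal R_n(\sigma_N,\theta_N^*)=\mathbb E\rho_n(\kappa)=\mathbb E\Phi_n(\kappa). \tag{18}$$

Consider the event
$$\Omega=\Big\{\max_{m\le H}\|Y_m\|\le H^{0.55},\quad\max_{m\le H}\|Y_m-Y_{m-1}\|\le H^{0.1}\Big\}.$$
By (16), $\mathbb P(\Omega^c)=O(H^{-p})$ for every $p$. On $\Omega$, the bound $|I_m-2m|\le\|Y_m\|$ gives $2N=H+O(H^{0.55})$. Hence $n=2\mathbb EN\sim H$.

The variables $\rho_n(\kappa)$ and $c(\kappa)$ are conditional expectations of $\ell(\sqrt nZ)$ and $(R_N(0)+R_N(1))/2$. Their moments thus grow at most polynomially as well. So $\Omega^c$ contributes $O(n^{-p})$, for every $p$, to each expectation below.

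On $\Omega$, Taylor's formula gives, for $m=N-1$ and $m=N$,
$$I_m=2m+\int_0^1Y_m+O(H^{0.1}),\qquad\kappa=2N+\frac{Y_N(0)+Y_N(1)}2+O(H^{0.1}).$$
Since $I_{N-1}<H\le I_N$ and $\|Y_N-Y_{N-1}\|\le H^{0.1}$, the first formula yields $2N+\int_0^1Y_N=H+O(H^{0.1})$. Thus, on $\Omega$,
$$\kappa=H+V_N+O(H^{0.1}),\qquad V_m:=\frac{Y_m(0)+Y_m(1)}2-\int_0^1Y_m. \tag{19}$$

The sequence $V_m$ is a centred random walk. To find the variance of its steps, put $U(u)=|W(u)|^2-2u$, so that $d\langle U\rangle=4|W|^2du$. Then $V_1$ is the sum of two independent copies of
$$\frac12U(1)-\int_0^1U(u)\,du=\int_0^1\Big(u-\frac12\Big)dU(u).$$
Each copy has variance $\int_0^18u(u-\frac12)^2du=\frac13$. Wald's identities now give
$$\mathbb EV_N=0,\qquad\mathbb EV_N^2=\frac23\,\mathbb EN=\frac n3.$$

Taking expectations in (19), and using (7) and $\mathbb Ec(\kappa)=n$, we get $n=H+O(n^{0.1})$. Hence, on $\Omega$,
$$\kappa-n=V_N+O(n^{0.1})=O(n^{0.55}).$$
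It follows that
$$\mathbb E\big[(\kappa/n-1)^2\mathbb I_\Omega\big]=\frac1{3n}+O(n^{-1.4}),\qquad\mathbb E\big[|\kappa/n-1|^3\mathbb I_\Omega\big]=O(n^{-1.35}).$$
By (18) and lemma 4.2(i), the risk is $A_n+g''(1)/(6n)+O(n^{-1.35})$. With (8), this is the stated expansion. The last assertion follows from theorem 3.1, since $g(y)=\mathbb E|\xi|/\sqrt y$ for the absolute error loss. $\square$

### 4.5 Proof of theorem 3.6

By lemma 3.2, $R_m(0)$ and $R_m(1)$ are independent $\chi^2_{2m}$ variables. With (5), this gives the law of the error and the upper bound.

For the lower bound, take the orbit of $S^0$, put $\gamma=\gamma(S^0)$ and give $\theta$ the density $p_{\varepsilon\gamma}$. As in (11), every $\mathcal F_{\sigma_m}$-measurable estimator has Bayes risk at least $\mathbb E\rho_1(\kappa_\varepsilon)$, where
$$\kappa_\varepsilon^2=\big(R_m(0)+\varepsilon\gamma e^\theta\big)\big(R_m(1)+\varepsilon\gamma e^{-\theta}\big).$$
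Here $R_m$ is computed with the true drift, so its law does not depend on $\varepsilon$. As $\varepsilon\to0$, we have $\mathbb E(\varepsilon\gamma\cosh\theta)=c(\varepsilon\gamma)\to0$. Hence $\kappa_\varepsilon$ converges in law to $\kappa=\sqrt{R_m(0)R_m(1)}$. Fatou's lemma and lemma 3.4 give
$$\liminf_{\varepsilon\to0}\mathbb E\rho_1(\kappa_\varepsilon)\ge\mathbb E\rho_1(\kappa)=\mathbb E\,\ell(Z_m).$$

Finally, put $\alpha_m=\binom{2m}m4^{-m}$. The density of $Z_m$ is $m\alpha_m(\cosh z)^{-2m}$. Differentiation, with $2(m+1)\alpha_{m+1}=(2m+1)\alpha_m$, shows that for $z\ge0$
$$\mathbb P(|Z_m|>z)-\mathbb P(|Z_{m+1}|>z)=\alpha_m\tanh z\,(\cosh z)^{-2m}.$$
Integrating gives $\mathbb E|Z_m|-\mathbb E|Z_{m+1}|=\alpha_m/(2m)$. Since $\mathbb E|Z_m|\to0$, the series follows. $\square$

### 4.6 Proof of corollary 3.7

We use the identity $\frac12(|x+e|+|x-e|)=\max(|x|,|e|)$.

For $S\in\mathcal W$ and $\nu=m$ or $N$, write $\theta_\nu^*-2hS(x_0)=Z+e$. Here $Z=\theta_\nu^*-\theta(S)$ is symmetric and $|e|\le\Delta$. Hence
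$$\mathbb E|Z+e|\le\mathbb E\max(|Z|,\Delta)=\mathbb E|Z+\Delta|.$$
This is the upper bound in (i). The upper bound in (ii) follows from theorem 3.5 with $\ell(x)=\max(|x|,\mu)$.

For the lower bounds, let $S\in\Sigma$ be continuous outside $\{a,b\}$ and choose a sign. We can find continuous drifts $S_k$, equal to $S$ outside $[a-1,b+1]$, such that $S_k-S\to0$ boundedly and almost everywhere, and
$$\theta(S_k)=\theta(S),\qquad 2hS_k(x_0)=\theta(S)\pm\Delta.$$
It suffices to smooth the jumps, insert a narrow peak at $x_0$, and correct the integral by a small bump elsewhere in the window. Then $S_k\in\mathcal W$ and $v_{S_k}\to v_S$.

For each $t$, the Kullback divergence on $\mathcal F_t$ equals $\frac12\mathbb E_S\int_0^t(S_k-S)^2(X_s)\,ds$, which tends to $0$. So $\mathbb P_{S_k}\to\mathbb P_S$ in total variation on $\mathcal F_t$. In case (ii), applying this to $\tau\wedge t$ and letting $t\to\infty$ shows that $\mathbb E_S\tau\le nv_S$.

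In both cases, truncate the loss, restrict to the event that the plan has stopped by time $t$, and pass to the limit. Averaging over the two signs gives
$$\sup_{S'\in\mathcal W}2h\,\mathbb E_{S'}|\tilde S-S'(x_0)|\ge\mathbb E_S\max\big(|2h\tilde S-\theta(S)|,\Delta\big).$$
The lower bounds in sections 4.2 and 4.5 use only drifts that are continuous outside $\{a,b\}$. They therefore apply to the estimator $2h\tilde S$, with the losses $\max(|x|,\mu)$ and $\max(|x|,\Delta)$ respectively. This completes the proof. $\square$
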